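\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{On an isoperimetric problem for the unitary eigenvalue process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of eigenvalues of a Haar unitary $n\times n$ matrix in a measurable subset $E$ of the circle is distributed as a sum of independent Bernoulli variables. Their parameters $p_1\ge\dots\ge p_n$ are the eigenvalues of the Toeplitz matrix with symbol $\one_E$. We prove that, among sets of a given length, arcs maximize every partial sum $p_1+\dots+p_k$, $1\le k<n$. The deficit is at least a positive constant, depending on $n$ and the length, times the squared distance from $E$ to the nearest arc. It follows that the eigenvalue count of an arc is the smallest in the convex order, so that arcs minimize the number variance, the moment generating function and the gap probability. On the real line, when the frequency band is an interval, we show that intervals are the only sets of a given measure that maximize the sum of the first $k$ eigenvalues of the time-frequency limiting operator. For $k=1$ the optimality of intervals is the Donoho--Stark conjecture, recently proved by Abreu and Speckbacher. Our main tool is a trace-preserving form of the Sz.-Nagy--Foias model for matrix contractions with spectrum in the open unit disk.
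\end{abstract}

\section{Introduction}

Let $U_n$ be a random matrix distributed according to Haar measure on the unitary group $\mathbb U(n)$. For a measurable subset $E$ of the unit circle $\mathbb S^1$, write $|E|$ for its length and $\cN_E$ for the number of eigenvalues of $U_n$ in $E$. Fix $\theta\in(0,2\pi)$ and put $A_\theta:=\{e^{it}:|t|\le\theta/2\}$. All sets of length $\theta$ have the same expected count $n\theta/2\pi$. Our aim is to find those for which $\cN_E$ fluctuates the least.

The eigenvalues of $U_n$ form a determinantal point process with kernel $\sum_{j=0}^{n-1}(z\bar w)^j$ with respect to normalized arc length $\sigma$ (see \cite[Chapter 3]{Meckes}). The law of $\cN_E$ is therefore described by the following result.

\begin{theorem}[J. B. Hough et al., \cite{Hough}]\label{Bern}
Suppose that the restriction of the kernel of a determinantal point process to a set $E$ defines a self-adjoint trace-class operator with eigenvalues $p_j\in[0,1]$. Then the number of points in $E$ is distributed as a sum of independent Bernoulli variables with parameters $p_j$.
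\end{theorem}

In our case the nonzero parameters are the eigenvalues $p_1(E)\ge\dots\ge p_n(E)$ of the Toeplitz matrix
\[
T_n(E):=\Big(\int_E z^{l-j}\,d\sigma(z)\Big)_{j,l=0}^{n-1}.
\]
They lie in $(0,1)$ and add up to $n\theta/2\pi$. For $E=A_\theta$ this is the prolate matrix of D.~Slepian \cite{Slepian}. Motivated by a question of E.~Meckes, L.~Kryvonos and E.~B.~Saff \cite{KS} studied, for an arc, the sets
\[
G_E(x,n):=\{j:p_j(E)>Ce^{-xn}\},
\]
where we take $C\ge1$ fixed. They showed \cite[Section 2.1]{KS} that for $\lambda>0$
\begin{equation}\label{KSlimit}
\int_0^\lambda \#G_{A_\theta}(x,n)\,dx=n\Lambda(\lambda)+o(n),\qquad n\to\infty.
\end{equation}
Here $\Lambda$ is the Legendre transform of the least logarithmic energy of a probability measure on $\mathbb S^1$, viewed as a function of its prescribed mass on $A_\theta$.

Our main result is that, for each $n$, the spectrum of the arc majorizes the spectrum of every other set of the same length. We measure the distance from $E$ to the arcs by
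\[
d(E):=\min\{|E\triangle A|: A\text{ is an arc of length }|E|\}.
\]

\begin{theorem}\label{main}
Let $n\ge2$ and $0<\theta<2\pi$. There is a constant $c=c(n,\theta)>0$ such that, for every measurable $E\subset\mathbb S^1$ with $|E|=\theta$ and every $k=1,\dots,n-1$,
\begin{equation}\label{mainineq}
\sum_{j=1}^k p_j(E)\le\sum_{j=1}^k p_j(A_\theta)-c\,d(E)^2 .
\end{equation}
\end{theorem}

\noindent\textbf{Remark.} The exponent $2$ cannot be lowered. If $E$ consists of the points with argument in $[0,\theta-\ve]\cup[\theta,\theta+\ve]$ and $\ve$ is small, then $d(E)=2\ve$, while $T_n(E)$ differs by $O(\ve^2)$ from the matrix of an arc.

\begin{corollary}\label{cor}
Let $n\ge2$ and $|E|=\theta\in(0,2\pi)$. Then

i) $\sum_j\Phi(p_j(E))\le\sum_j\Phi(p_j(A_\theta))$ for every convex $\Phi:(0,1)\to\R$;

ii) $\E F(\cN_{A_\theta})\le\E F(\cN_E)$ for every convex $F:\R\to\R$;

iii) for every $\lambda>0$,
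\[
\int_0^\lambda\#G_E(x,n)\,dx\ge\int_0^\lambda\#G_{A_\theta}(x,n)\,dx-\log2 .
\]
If $d(E)>0$, then i) and ii) are strict for strictly convex $\Phi$ and $F$.
\end{corollary}

Thus, up to null sets, arcs are the only minimizers of the variance of $\cN_E$, of the gap probability $\mathbb P[\cN_E=0]=\prod_j(1-p_j)$, and of the Toeplitz determinants
\[
\E\, e^{t\cN_E}=\det\big(I+(e^t-1)T_n(E)\big),\qquad t\in\R\setminus\{0\}.
\]
The same holds for $-\sum_j[p_j\log p_j+(1-p_j)\log(1-p_j)]$, the entanglement entropy of $E$ for $n$ free fermions in consecutive Fourier modes. Part iii) turns (\ref{KSlimit}) into a lower bound that is uniform over all sets of length $\theta$.

There is a parallel statement on the real line. For $E\subset\R$ of finite measure, let $q_1(E)\ge q_2(E)\ge\dots$ be the eigenvalues of the operator on $L^2(E)$ with the sine kernel $\sin\pi(x-y)/\pi(x-y)$. Up to scaling and modulation, this is the operator that limits time to $E$ and frequency to an interval.

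\begin{theorem}\label{line}
Let $E\subset\R$ be measurable with $|E|=L\in(0,\infty)$. For every $k\ge1$,
\begin{equation}\label{lineineq}
\sum_{j=1}^k q_j(E)\le\sum_{j=1}^k q_j\big((0,L)\big),
\end{equation}
and equality for some $k$ holds only if $E$ is an interval up to a null set. Moreover, the counting functions of the sine process satisfy $\E F(\cN_{(0,L)})\le\E F(\cN_E)\le+\infty$ for every convex $F:\R\to\R$.
\end{theorem}

To prove Theorem \ref{main}, we write $T_n(A_\theta)=\re g(S)$ and $T_n(E)=\re g(X)$, where $g$ is a conformal map, $S$ is a Jordan block and $X$ is a nilpotent contraction. We then compare $X$ with $S$ by means of the following notion.

\begin{definition}
A finite family of bounded operators $V_\nu:\mathcal H'\to\mathcal H$ between Hilbert spaces is \emph{doubly stochastic} if $\sum_\nu V_\nu^*V_\nu=I$ and $\sum_\nu V_\nu V_\nu^*=I$.
\end{definition}

Let $\D$ be the open unit disk and $H^2\subset L^2(\sigma)$ the Hardy space. For a finite Blaschke product $B$, let $K_B:=H^2\ominus BH^2$, and let $S_B$ be the compression to $K_B$ of multiplication by $z$. The standard basis of $\C^n$ is denoted by $e_0,\dots,e_{n-1}$.

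\begin{theorem}\label{dil}
Let $X$ be an $n\times n$ matrix with $\|X\|\le1$ whose eigenvalues lie in $\D$, and let $B(z):=\det(zI-X)/\det(I-zX^*)$. There is a doubly stochastic family $V_\nu:\C^n\to K_B$ such that
\begin{equation}\label{powers}
X^j=\sum_\nu V_\nu^*S_B^{\,j}V_\nu,\qquad j=0,1,2,\dots
\end{equation}
The family can be chosen to contain the $n$ maps
\begin{equation}\label{special}
v\mapsto n^{-1/2}\,e_i^*(I-XX^*)^{1/2}(I-zX^*)^{-1}v,\qquad i=0,\dots,n-1.
\end{equation}
\end{theorem}

The inequality (\ref{lineineq}) for $k=1$ was conjectured by D.~L.~Donoho and P.~B.~Stark \cite{DS1}, who proved it for $L\le0.8$ in \cite{DS2}. The conjecture was recently settled by L.~D.~Abreu and M.~Speckbacher \cite{AS}, in the work closest to ours. By deforming the zeros of an extremal polynomial, they also showed that arcs are the only maximizers of $p_1(E)$. Passing to complements, this covers $k=n-1$ as well. To our knowledge, the inequalities for the other values of $k$ are new, as is the remainder term in (\ref{mainineq}). For Toeplitz operators on the Fock space, the disk was shown to maximize the first eigenvalue by F.~Nicola and P.~Tilli \cite{NT}, and all partial sums by Abreu \cite{Abreu}. We emphasize that our frequencies always form an interval; the problem in which both sets are arbitrary is not treated here.

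Several ingredients of our argument are classical. Reducing a set to an interval by a measure-preserving analytic map is the idea behind Boole's identity and the lemma of E.~M.~Stein and G.~Weiss \cite{SW} on the conjugate of an indicator function. After this reduction, the case $\Phi(x)=x^2$ of Corollary \ref{cor} also follows from W.~Rogosinski's inequality for subordinate functions \cite{Rog}. Without the condition $\sum V_\nu V_\nu^*=I$, the representation (\ref{powers}) is given by the Sz.-Nagy--Foias model \cite{NF}. In that form it yields bounds for norms and numerical radii, such as those of \cite{HH} and \cite{BC}, and it suffices for the optimality of arcs when $k=1$. The new point is that both conditions can be met at once, which gives control of the whole spectrum.

In Section \ref{Sect2} we deduce Theorem \ref{main} and Corollary \ref{cor} from Theorem \ref{dil}. In Section \ref{Sect3} we construct the doubly stochastic families and prove Theorems \ref{dil} and \ref{line}.

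\section{Majorization for $p_j$}\label{Sect2}

It is well known that doubly stochastic maps decrease spectra in the sense of majorization (see \cite{Ando}). We need a version with a remainder. For a nonnegative trace-class operator $T$, let $s_1(T)\ge s_2(T)\ge\dots$ be its eigenvalues. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

\begin{lemma}\label{KF}
Let $V_\nu:\mathcal H\to\mathcal H$ be doubly stochastic, let $T\ge0$ be of trace class, and let $T':=\sum_\nu V_\nu^*TV_\nu$. For $1\le k<\dim\mathcal H$, let $\Pi$ and $\Pi'$ be the orthogonal projections onto the spans of the first $k$ eigenvectors of $T$ and $T'$. Then
\[
\sum_{j=1}^k\big(s_j(T)-s_j(T')\big)\ge\frac{s_k(T)-s_{k+1}(T)}2\sum_\nu\|\Pi V_\nu-V_\nu\Pi'\|_2^2 .
\]
\end{lemma}

\begin{proof}
The operator $\Gamma:=\sum V_\nu\Pi'V_\nu^*\ge0$ has finite rank and trace $k$, and we have $I-\Gamma=\sum V_\nu(I-\Pi')V_\nu^*\ge0$. Write $s_k(T)=\mu+\gamma$ and $s_{k+1}(T)=\mu-\gamma$. Then $(T-\mu)\Pi\ge\gamma\Pi$ and $(\mu-T)(I-\Pi)\ge\gamma(I-\Pi)$. Since $\tr(\Pi-\Gamma)=0$, the left side of the asserted inequality equals
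\begin{align*}
\tr\big[(T-\mu)(\Pi-\Gamma)\big]&=\tr\big[(T-\mu)\Pi(I-\Gamma)\big]+\tr\big[(\mu-T)(I-\Pi)\Gamma\big]\\
&\ge\gamma\sum_\nu\Big(\|\Pi V_\nu(I-\Pi')\|_2^2+\|(I-\Pi)V_\nu\Pi'\|_2^2\Big).
\end{align*}
The expression in the last parentheses is $\|\Pi V_\nu-V_\nu\Pi'\|_2^2$.
\end{proof}

The following facts are used only for the remainder in (\ref{mainineq}) and for the case of equality in (\ref{lineineq}).

\begin{theorem}[D. Slepian, \cite{Slepian}; D. Slepian and H. O. Pollak, \cite{SP}]\label{Slep}
The eigenvalues of $T_n(A_\theta)$ are simple, and $T_n(A_\theta)$ commutes with a real symmetric tridiagonal matrix $\Sigma$ with $\Sigma_{j-1,j}=j(n-j)/2\ne0$ for $1\le j\le n-1$. The eigenvalues $q_j((0,L))$ are also simple.
\end{theorem}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
\textbf{Step 1.} Reduction to a nilpotent contraction.

We identify $\C^n$ with $K_{z^n}$, the polynomials of degree less than $n$, by $e_j=z^j$. Then $S:=S_{z^n}$ is the Jordan block with $Se_j=e_{j+1}$ for $j<n-1$ and $Se_{n-1}=0$. Put
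\[
g_E(z):=\int_E\frac{\zeta+z}{\zeta-z}\,d\sigma(\zeta)=\frac\theta{2\pi}+2\sum_{j\ge1}z^j\int_E\bar\zeta^{\,j}\,d\sigma(\zeta),\qquad z\in\D .
\]
Comparing entries, we see that $T_n(E)=\re g_E(S)$, where $\re Y:=(Y+Y^*)/2$. The real part of $g_E$ is the harmonic measure of $E$, so $g_E$ maps $\D$ into the strip $\{0<\re w<1\}$. For the arc, the function $g:=g_{A_\theta}$ is given by
\[
g(z)=\frac\theta{2\pi}+\frac2\pi\sum_{j\ge1}\frac{\sin(j\theta/2)}j\,z^j,\qquad\text{whence}\qquad e^{\pi ig(z)}=\frac{e^{i\theta/2}-z}{1-e^{i\theta/2}z}.
\]
This M\"obius transformation takes $\D$ onto the upper half-plane. Hence $g$ maps $\D$ conformally onto the strip, and $\varphi:=g^{-1}\circ g_E$ is an analytic self-map of $\D$ with $\varphi(0)=0$.

The matrix $X:=\varphi(S)$ is strictly lower triangular. It is a contraction, because it is the compression to $K_{z^n}$ of multiplication by $\varphi$. So Theorem \ref{dil} applies with $B(z)=z^n$. Since $g_E(S)=g(X)$, formula (\ref{powers}) and its adjoint give
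\[
T_n(E)=\re g(X)=\sum_\nu V_\nu^*\big(\re g(S)\big)V_\nu=\sum_\nu V_\nu^*\,T_n(A_\theta)\,V_\nu .
\]
By Lemma \ref{KF} and Theorem \ref{Slep},
\begin{equation}\label{deficit}
\sum_{j=1}^k\big(p_j(A_\theta)-p_j(E)\big)\ge c_1\sum_\nu\|\Pi V_\nu-V_\nu\Pi'\|_2^2 .
\end{equation}
Here $\Pi$ is the spectral projection of $T_n(A_\theta)$ for its $k$ largest eigenvalues, $\Pi'$ is an orthogonal projection, and $c_1,c_2,\dots$ denote positive constants that depend only on $n,k,\theta$. This already proves (\ref{mainineq}) without the remainder.

\medskip
\textbf{Step 2.} A lower bound for the right side of (\ref{deficit}).

Let $\mathcal C$ be the compact set of triples $(V,Y,P)$ of $n\times n$ matrices such that
\[
\|V\|=1,\qquad Ve_0=0,\qquad\|Y\|\le1,\qquad VY=S^*V,\qquad P=P^*=P^2 .
\]
We claim that $\Pi V\ne VP$ on $\mathcal C$. The range of $V$ is a nonzero proper subspace invariant under the Jordan block $S^*$. It is therefore the span of $e_0,\dots,e_{r-1}$ for some $1\le r\le n-1$. Let $P_r$ be the orthogonal projection onto this span. If $\Pi V=VP$, the span is invariant under $\Pi$, so $\Pi$ commutes with $P_r$. By Theorem \ref{Slep}, $\Pi$ also commutes with $\Sigma$, and hence with
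\[
P_r\Sigma(I-P_r)=\Sigma_{r-1,r}\,e_{r-1}e_r^* .
\]
It follows that $e_{r-1}$ and $e_r$ lie in the same eigenspace of $\Pi$. That eigenspace is invariant under $\Sigma$ and contains two consecutive basis vectors. As $\Sigma$ is tridiagonal with nonzero off-diagonal entries, it contains all basis vectors. This is impossible for $1\le k\le n-1$, and the claim follows. By compactness, $\|\Pi V-VP\|_2\ge c_2$ on $\mathcal C$.

Now let $V$ be the map (\ref{special}) with $i=1$, and put $D:=(I-XX^*)^{1/2}$, so that
\[
Vv=n^{-1/2}\sum_{j=0}^{n-1}\big(e_1^*DX^{*j}v\big)\,e_j .
\]
Clearly $VX^*=S^*V$. Since $X^*e_0=0$, we have $De_0=e_0$ and thus $Ve_0=0$. Since $X^*e_1=\overline{\varphi'(0)}\,e_0$, the term $j=0$ shows that $n\|V\|^2\ge\|De_1\|^2=1-|\varphi'(0)|^2$. If $V\ne0$, the triple $(V/\|V\|,X^*,\Pi')$ belongs to $\mathcal C$. Therefore (\ref{deficit}) yields, in all cases,
\begin{equation}\label{deficit2}
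\sum_{j=1}^k\big(p_j(A_\theta)-p_j(E)\big)\ge c_3\big(1-|\varphi'(0)|\big).
\end{equation}

\medskip
\textbf{Step 3.} Comparison with $d(E)$.

Rotating $E$ changes neither $p_j(E)$ nor $d(E)$, so we may assume that $g_E'(0)\ge0$. Then
\[
\varphi'(0)=\frac{g_E'(0)}{g'(0)}=\frac{1}{2\sin(\theta/2)}\int_E\cos t\,dt\ge0 ,
\]
where we identify $e^{it}$ with $t$. Since $|E|=|A_\theta|$ and $A_\theta=\{\cos t\ge\cos(\theta/2)\}$,
\[
1-|\varphi'(0)|=\frac1{2\sin(\theta/2)}\int_{E\triangle A_\theta}|\cos t-\cos(\theta/2)|\,dt .
\]
The zeros of $\cos t-\cos(\theta/2)$ are simple, so the set where the integrand is less than $s$ has length at most $c_4s$. Taking $s=|E\triangle A_\theta|/(2c_4)$, we see that the integral is at least $|E\triangle A_\theta|^2/(4c_4)\ge d(E)^2/(4c_4)$. We insert this in (\ref{deficit2}) and take the smallest of the constants over $k$ to obtain (\ref{mainineq}).
\end{proof}

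\subsection{Proof of Corollary \ref{cor}}\label{corproof}

\begin{proof}
By Theorem \ref{main} and the equality of traces, the vector $(p_j(A_\theta))$ majorizes $(p_j(E))$. Hence, up to order, the second vector is obtained from the first by finitely many transfers, each of which moves two coordinates $p_i,p_j$ closer together and preserves their sum \cite[Lemma 2.B.1]{MOA}. If $d(E)>0$, at least one transfer is nontrivial. A nontrivial transfer does not increase $\sum\Phi(p_j)$, and it decreases this sum if $\Phi$ is strictly convex. This gives i).

For ii) we use Theorem \ref{Bern} and a classical computation (cf.\ \cite{Hoeffding}). If $R$ is the sum of the Bernoulli variables other than $\xi_i$ and $\xi_j$, then
\begin{align*}
\E F(R+\xi_i+\xi_j)={}&\E F(R)+(p_i+p_j)\,\E[F(R+1)-F(R)]\\
&+p_ip_j\,\E[F(R+2)-2F(R+1)+F(R)].
\end{align*}
A nontrivial transfer increases $p_ip_j$. The coefficient of this product is nonnegative, and it is positive if $F$ is strictly convex. This gives ii).

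Finally, with $a:=e^{\lambda n}/C$,
\[
\int_0^\lambda\#G_E(x,n)\,dx=\frac1n\sum_{j=1}^n\log^+\big(a\,p_j(E)\big).
\]
Since $\log(1+s)-\log2\le\log^+s\le\log(1+s)$ for $s>0$, part iii) follows from i) with $\Phi(x)=-\log(1+ax)$.
\end{proof}

\section{Solution to the dilation problem}\label{Sect3}

Let $PW\subset L^2(\R)$ be the space of functions
\begin{equation}\label{PW}
f(x)=\int_0^1u(s)e^{2\pi isx}\,ds,\qquad u\in L^2(0,1).
\end{equation}
These functions are entire. On the real axis they tend to zero at infinity and satisfy $|f(x)|\le\|f\|=\|u\|$. The orthogonal projection $Q$ onto $PW$ has the kernel
\[
Q(x,y)=\frac{e^{2\pi i(x-y)}-1}{2\pi i(x-y)},
\]
which is the sine kernel multiplied by $e^{\pi i(x-y)}$. Hence the $q_j(E)$ are the eigenvalues of the operator $T_E:=Q\one_EQ$ on $PW$. For $0<|E|<\infty$ they are positive and add up to $|E|$. We solve two problems by the same construction.

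\medskip
\textbf{Problem I.} Given $X$ as in Theorem \ref{dil}, find a doubly stochastic family satisfying (\ref{powers}).

\medskip
\textbf{Problem II.} Given a finite union of intervals $E\subset\R$ of total length $L$, find a doubly stochastic family on $PW$ such that $T_E=\sum_\nu V_\nu^*T_{(0,L)}V_\nu$.

\medskip
In each problem there is a natural isometry into a space of vector-valued functions, whose kernel is built from a unitary matrix function $\Theta$. The scalar space that we want to reach has the kernel built in the same way from $\det\Theta$. The next lemma lets us pass from one to the other.

\subsection{An auxiliary identity}

Identities of the type (\ref{rb}) below are known as Agler decompositions (see \cite{GKVW} for matrix variables). We need one that also satisfies the normalization (\ref{ra}).

\begin{lemma}\label{det}
For every $d\ge1$ there are finitely many row vectors $r_\nu(U)\in\C^{1\times d}$, depending polynomially on the $d\times d$ matrix $U$, such that for all unitary $U$ and $W$
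\begin{gather}
\sum_\nu r_\nu(U)^*r_\nu(U)=I,\label{ra}\\
\sum_\nu r_\nu(U)\,(I-UW^*)\,r_\nu(W)^*=1-\det U\,\overline{\det W}.\label{rb}
\end{gather}
The constant rows $d^{-1/2}e_i^*$, $i=0,\dots,d-1$, are among the $r_\nu$.
\end{lemma}

\begin{proof}
Let $\nu=(\alpha,\beta)$ run over the pairs of subsets of $\{0,\dots,d-1\}$ whose cardinalities $a$ and $b$ satisfy $a+b=d-1$. Let $I_\alpha$ and $U_\beta$ consist of the columns of $I$ and $U$ indexed by $\alpha$ and $\beta$, and define
\[
r_\nu(U)u:=\Big(\frac{a!\,b!}{d!}\Big)^{1/2}\det[\,u,\ I_\alpha,\ U_\beta\,],\qquad u\in\C^d .
\]
For $\beta=\emptyset$ we obtain the rows $\pm d^{-1/2}e_i^*$. Changing the sign of a row affects neither (\ref{ra}) nor (\ref{rb}).

Put $Y_t:=(1-t)I+tUW^*$. For $u,w\in\C^d$,
\[
Y_t+uw^*=[\,u,\ I,\ U\,]\;\diag\big(1,(1-t)I,tI\big)\;[\,w,\ I,\ W\,]^* .
\]
Expand the determinant of this matrix by the Cauchy--Binet formula. The terms that omit the first column add up to $\det Y_t$. Thus, with $\adj$ denoting the adjugate,
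\begin{align*}
w^*(\adj Y_t)u&=\det(Y_t+uw^*)-\det Y_t\\
&=\sum_{(\alpha,\beta)}(1-t)^at^b\,\det[\,u,I_\alpha,U_\beta\,]\;\overline{\det[\,w,I_\alpha,W_\beta\,]} .
\end{align*}
Since $\int_0^1(1-t)^at^b\,dt=a!\,b!/d!$, integration gives
\[
\sum_\nu r_\nu(W)^*r_\nu(U)=\int_0^1\adj Y_t\,dt .
\]
If $W=U$, then $Y_t=I$ and we get (\ref{ra}). By Jacobi's formula for the derivative of a determinant, the left side of (\ref{rb}) equals
\[
\int_0^1\tr\big[(I-UW^*)\adj Y_t\big]\,dt=-\int_0^1\frac d{dt}\det Y_t\,dt=1-\det(UW^*).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{dil}}

\begin{proof}
\textbf{Step 1.} The characteristic function.

We recall, with proofs, three standard formulas from \cite[Chapter VI]{NF}. Put $D:=(I-XX^*)^{1/2}$ and $D':=(I-X^*X)^{1/2}$, and for $|z|\le1$ let
\[
\kappa(z):=D(I-zX^*)^{-1},\qquad\Theta(z):=-X+z\kappa(z)D' .
\]
Since $XD'=DX$, the square block matrix in the identity
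\[
[\,z\kappa(z),\ I\,]\begin{pmatrix}X^*&D'\\ D&-X\end{pmatrix}=[\,\kappa(z),\ \Theta(z)\,]
\]
is unitary. Multiplying this identity by its adjoint at the point $w$, we obtain
\begin{equation}\label{kernel}
I-\Theta(z)\Theta(w)^*=(1-z\bar w)\,\kappa(z)\kappa(w)^* .
\end{equation}
In particular, $\Theta$ is unitary on $\mathbb S^1$. Next, $\Theta(z)D'=\kappa(z)(zI-X)$. If $\|X\|<1$, then $\det D=\det D'\ne0$, and so
\begin{equation}\label{detTheta}
\det\Theta(z)=B(z).
\end{equation}
Replacing $X$ by $tX$ and letting $t\uparrow1$ extends (\ref{detTheta}) to $\|X\|=1$. Finally, expanding $\kappa$ in a power series and using $X^l\to0$, we find
\begin{equation}\label{moments}
\int z^j\kappa(z)^*\kappa(z)\,d\sigma(z)=\sum_{l\ge0}X^{j+l}(I-XX^*)X^{*l}=X^j,\qquad j\ge0 .
\end{equation}

\medskip
\textbf{Step 2.} Construction of the family.

Apply Lemma \ref{det} with $d=n$, and define $V_\nu:\C^n\to L^2(\sigma)$ by
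\[
(V_\nu v)(z):=r_\nu(\Theta(z))\,\kappa(z)\,v .
\]
The constant rows give the maps (\ref{special}). Let $Z$ be multiplication by $z$ on $L^2(\sigma)$. By (\ref{ra}) and (\ref{moments}),
\begin{equation}\label{VZV}
\sum_\nu V_\nu^*Z^jV_\nu=X^j,\qquad j\ge0 .
\end{equation}
By (\ref{kernel}), (\ref{rb}) and (\ref{detTheta}), the operator $\sum_\nu V_\nu V_\nu^*$ has, for $z\ne w$, the integral kernel
\[
\sum_\nu r_\nu(\Theta(z))\,\frac{I-\Theta(z)\Theta(w)^*}{1-z\bar w}\,r_\nu(\Theta(w))^*=\frac{1-B(z)\overline{B(w)}}{1-z\bar w}.
\]
This is the reproducing kernel of $K_B$, so $\sum V_\nu V_\nu^*$ is the orthogonal projection onto $K_B$. Consequently each $V_\nu$ maps into $K_B$. Together with (\ref{VZV}) for $j=0$, this shows that the family $V_\nu:\C^n\to K_B$ is doubly stochastic. As $BH^2$ is invariant under $Z$, the compression of $Z^j$ to $K_B$ is $S_B^{\,j}$. Hence (\ref{VZV}) is (\ref{powers}).
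\end{proof}

\begin{corollary}
For $X$ as in Theorem \ref{dil} and any polynomial $h$, the eigenvalues of $\re h(X)$ are majorized by those of $\re h(S_B)$. In particular, the eigenvalues of the real part of a nilpotent $n\times n$ contraction are majorized by the numbers $\cos\frac{j\pi}{n+1}$, $j=1,\dots,n$.
\end{corollary}

Indeed, the two matrices have equal traces by Theorem \ref{dil}, and Lemma \ref{KF} applies after a constant is added to $h$. The cosines are the eigenvalues of $\re S_{z^n}$. For the largest eigenvalue, the last assertion is the inequality of U.~Haagerup and P.~de la Harpe \cite{HH}.

\subsection{Proof of Theorem \ref{line}}

\begin{proof}
\textbf{Step 1.} Solution to Problem II.

Let $E$ be a union of $d\ge2$ intervals $(a_j,b_j)$ with disjoint closures; for $d=1$ a translation solves the problem. The rational function
\[
R(x):=\prod_j\frac{x-b_j}{x-a_j}
\]
equals $\exp\int_E(t-x)^{-1}dt$ in the upper half-plane, where the imaginary part of the integral lies in $(0,\pi)$. So $R$ maps the upper half-plane into itself, and the same is true of $\phi:=L/(1-R)$. The function $\phi$ is real and rational of degree $d$, and $\phi(x)=x+O(1)$ at infinity. It therefore has the form
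\[
\phi(x)=x-\tau_0-\sum_{j=1}^{d-1}\frac{w_j^2}{x-\tau_j},
\]
with $w_j>0$, all $\tau_j$ real, and $\tau_1,\dots,\tau_{d-1}$ distinct. For real $x$, the conditions $x\in E$, $R(x)<0$ and $\phi(x)\in(0,L)$ are equivalent.

With $w:=(w_1,\dots,w_{d-1})^T$, consider
\[
M(y):=\begin{pmatrix}y+\tau_0&w^T\\ w&\diag(\tau_1,\dots,\tau_{d-1})\end{pmatrix},\qquad
\eta(x):=\Big(1,\frac{w_1}{x-\tau_1},\dots,\frac{w_{d-1}}{x-\tau_{d-1}}\Big)^T .
\]
For real $y$ the equation $\phi(x)=y$ has $d$ distinct real solutions, and each satisfies $M(y)\eta(x)=x\eta(x)$ and $\|\eta(x)\|^2=\phi'(x)$. Define $\kappa(y):PW\to\C^d$ by
\begin{equation}\label{kappaline}
\kappa(y)f:=f(M(y))\,e_0=\sum_{\phi(x)=y}\frac{f(x)}{\phi'(x)}\,\eta(x).
\end{equation}
Then $\|\kappa(y)f\|^2=\sum_{\phi(x)=y}|f(x)|^2/\phi'(x)$. A change of variables on each branch of $\phi$ gives
\begin{equation}\label{iso}
\int_\R\|\kappa(y)f\|^2dy=\int_\R|f|^2dx,\qquad\int_0^L\|\kappa(y)f\|^2dy=\int_E|f|^2dx .
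\end{equation}

For real $y$ the matrix $\Theta(y):=e^{2\pi iM(y)}$ is unitary. By (\ref{PW}) and the relation $M(y)-M(y')=(y-y')e_0e_0^*$,
\[
\kappa(y)\kappa(y')^*=\int_0^1e^{2\pi isM(y)}e_0e_0^*\,e^{-2\pi isM(y')}\,ds=\frac{\Theta(y)\Theta(y')^*-I}{2\pi i(y-y')},
\]
and $\det\Theta(y)\,\overline{\det\Theta(y')}=e^{2\pi i(y-y')}$. Define $V_\nu:PW\to L^2(\R)$ by
\[
(V_\nu f)(y):=r_\nu(\Theta(y))\,\kappa(y)f .
\]
By (\ref{ra}) and (\ref{iso}), we have $\sum V_\nu^*V_\nu=I$ and $\sum V_\nu^*\one_{(0,L)}V_\nu=T_E$. By (\ref{rb}), the bounded operator $\sum V_\nu V_\nu^*$ acts on compactly supported functions with the kernel $Q(y,y')$, so it equals $Q$. Hence the $V_\nu$ map into $PW$ and solve Problem II.

\medskip
\textbf{Step 2.} The inequalities.

Lemma \ref{KF} now gives (\ref{lineineq}) for finite unions of intervals. Since $\|T_E-T_{E'}\|\le|E\triangle E'|$, both sides of (\ref{lineineq}) are continuous under approximation of $E$ in measure, and the general case follows.

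For the assertion about the sine process, fix a large $N$. In the sequence $(q_j((0,L)))$ replace the terms with $j>N$ by their sum. In $(q_j(E))$ replace the terms with $j>N$ by finitely many equal terms with the same sum, none exceeding $q_N(E)$. By (\ref{lineineq}), the first vector, padded with zeros, majorizes the second. The argument of Section \ref{corproof} therefore compares the corresponding Bernoulli sums. Letting $N\to\infty$ and using Theorem \ref{Bern}, we get $\E(\cN_{(0,L)}-m)_+\le\E(\cN_E-m)_+$ for all integers $m\ge1$. Both counts have mean $L$. On the nonnegative integers, every convex $F$ is an affine function plus a series in the functions $(x-m)_+$ with nonnegative coefficients, so the assertion follows.

\medskip
\textbf{Step 3.} The case of equality.

Suppose that equality holds in (\ref{lineineq}) for some $k$. Let $f_1,\dots,f_k$ be the first $k$ orthonormal eigenfunctions of $T_E$, and put $\rho:=\sum|f_j|^2$. For every set $E'$ of measure $L$,
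\[
\int_{E'}\rho\le\sum_{j\le k}q_j(E')\le\sum_{j\le k}q_j((0,L))=\int_E\rho .
\]
The function $\rho$ is real analytic, is not identically zero, and tends to zero at infinity. Hence $E$ agrees up to a null set with $\{\rho>s\}$ for some $s>0$, and thus with a union of finitely many intervals with disjoint closures. Assume that their number $d$ is at least $2$.

By Step 1 and the last assertion of Lemma \ref{det}, the operator $(Vf)(y):=e_1^*\kappa(y)f$ is a multiple of one of the $V_\nu$. Lemma \ref{KF} and Theorem \ref{Slep} give
\begin{equation}\label{intertwine}
\Pi V=V\Pi',
\end{equation}
where $\Pi$ and $\Pi'$ project onto the first $k$ eigenfunctions of $T_{(0,L)}$ and $T_E$.

For complex $y$ near infinity, the solutions of $\phi(x)=y$ are analytic functions
\[
x_0(y)=y+O(1),\qquad x_j(y)=\tau_j-w_j^2/y+O(|y|^{-2}),\quad1\le j\le d-1 .
\]
The function $Vf$ is entire and (\ref{kappaline}) remains valid for such $y$, so
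\begin{equation}\label{asympt}
\frac{y}{w_1}(Vf)(y)=\big(1+O(|y|^{-1})\big)f(x_0(y))-f(\tau_1)+O(|y|^{-1}).
\end{equation}
If $Vf=0$, then (\ref{asympt}) shows that $f$ is bounded in a neighborhood of infinity. It is then constant, and so $f=0$. Thus $V$ is injective, and by (\ref{intertwine}) it maps the range of $\Pi'$ onto the range of $\Pi$. In particular, the first eigenfunction $\psi$ of $T_{(0,L)}$ has the form $Vf$. By (\ref{asympt}), $y\psi(y)$ has a limit as $y\to+\infty$.

On the other hand, let $q:=q_1((0,L))$. Multiplying the eigenvalue equation by $y$ gives
\begin{equation}\label{ypsi}
q\,y\psi(y)=\int_0^LQ(y,t)\,t\psi(t)\,dt+\frac{\alpha e^{2\pi iy}-\beta}{2\pi i},
\end{equation}
where $\alpha:=\int_0^Le^{-2\pi it}\psi(t)\,dt$ and $\beta:=\int_0^L\psi(t)\,dt$. The integral in (\ref{ypsi}) belongs to $PW$ and so tends to zero. The existence of the limit therefore forces $\alpha=0$. The conjugation $f(y)\mapsto e^{2\pi iy}\overline{f(y)}$ preserves $PW$ and commutes with $T_{(0,L)}$. As $q$ is simple, it takes $\psi$ to a unimodular multiple of $\psi$, whence $|\beta|=|\alpha|=0$. Now (\ref{ypsi}) says that $y\psi(y)$ belongs to $PW$ and is a second eigenfunction with eigenvalue $q$. This contradicts Theorem \ref{Slep}. Hence $d=1$, and $E$ is an interval up to a null set.
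\end{proof}

\end{document}
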